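# Online learning on a continuum: the price of non-convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly selects a distribution on a compact set $S\subset\mathbb R^n$ of diameter $D$, and pays the mean of an $L$-Lipschitz loss, which is then revealed. When $S$ and the losses are convex, gradient descent has regret $O(LD\sqrt t)$ in every dimension. Without convexity, Krichene obtained $O(\sqrt{nt\log t})$ on uniformly fat sets. Later work gives $O(Lw(S)\sqrt t)$, where $w(S)\le D\sqrt n$ is the Gaussian width.

We show that the dimension need only multiply the non-convex part of the problem. Let $d_S$ be the Hausdorff distance between $S$ and its convex hull. Let $E^{(t)}$ be $Ld_St$ plus the sum of the uniform gaps between the losses and their largest convex $L$-Lipschitz minorants. On every compact $S$, an algorithm which knows only $S$ and $L$ has regret
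$$O\Big(LD\sqrt t+\min\big\{E^{(t)},\ \sqrt{nLDE^{(t)}},\ Lw(S)\sqrt t\big\}\Big).$$
Up to a constant, this is never worse than the Gaussian width bound or gradient descent. It can be smaller than both by a factor of order $\sqrt n$.

We also determine the minimax regret, up to universal constants, for every compact $S$, every horizon $T$, and every bound $\varepsilon\ge Ld_S$ on the gaps. On the unit ball, for $0\le\varepsilon\le L$, it has order $L\sqrt T+\min\{\varepsilon T,\sqrt{nL\varepsilon T}\}$. The algorithm uses explicit partitions of $S$, and we make no claim of computational efficiency.

## 1 Introduction

Let $S\subset\mathbb R^n$ be a compact set of actions with Euclidean diameter $D>0$. In round $t$, a decision maker who has seen the earlier losses selects a probability distribution $\pi^{(t)}$ on $S$. An $L$-Lipschitz loss $\ell^{(t)}:S\to\mathbb R$ is then revealed. The goal is to bound, for all loss sequences, the regret
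$$R^{(t)}=\max_{s\in S}R^{(t)}(s),\qquad R^{(t)}(s)=\sum_{\tau=1}^t\Big(\mathbb E_{\pi^{(\tau)}}[\ell^{(\tau)}]-\ell^{(\tau)}(s)\Big).$$
Throughout, $C,c,c_1,c_2$ are positive universal constants, and $\asymp$ means equality up to such constants.

For convex $S$ and convex losses, Zinkevich [2003] obtains $O(LD\sqrt t)$. Krichene [2014] drops convexity and assumes that $S$ is $v$-uniformly fat, meaning that each point lies in a convex subset of relative volume at least $v$. For losses in $[0,M]$, he shows that Hedge achieves
$$R^{(T)}\le LD+M\sqrt{T(n\log T-\log v)/2},$$
and asks whether the dependence on $n$ can be reduced. See also Maillard and Munos [2010] and Krichene et al. [2015].

Chaining removes both the logarithm and the fatness assumption [Cesa-Bianchi et al., 2017]. The majorizing measure bound of Block et al. [2021], combined with Talagrand [1987], gives $O(Lw(S)\sqrt t)$. Here $w(S)=\mathbb E\max_{s\in S}\langle g,s\rangle$ for a standard Gaussian vector $g$. Perturbed leader methods are studied by Agarwal et al. [2019], Suggala and Netrapalli [2020], Terenin and Negrea [2025], and Hazan [Theorem 14.2], whose analysis also uses the Gaussian width. Charikar et al. [2026] adapt such methods to strong convexity. These bounds do not become dimension-free as the losses approach convexity.

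We measure the distance from convexity as follows. Let $\check\ell$ be the largest convex $L$-Lipschitz function on $\mathbb R^n$ with $\check\ell\le\ell$ on $S$. Define the *defects* of the loss and of the set, and their running total, by
$$\varepsilon(\ell)=\max_S(\ell-\check\ell),\qquad d_S=\max_{x\in\operatorname{conv}S}\operatorname{dist}(x,S),\qquad E^{(t)}=\sum_{\tau=1}^t\big(\varepsilon(\ell^{(\tau)})+Ld_S\big).$$
Since $\check\ell\ge\min_S\ell$, the defect of a loss is at most its oscillation. Hence $E^{(t)}\le2LDt$ always holds, and $E^{(t)}=0$ in the convex case. Approximately convex functions are studied offline by Belloni et al. [2015]. Online, gradient descent gives $O(LD\sqrt t+E^{(t)})$, which is linear in $t$ for a fixed positive defect.

| Assumptions on $S$ | Method | Order of the regret for Lipschitz losses |
|---|---|---|
| uniformly fat | Hedge | $LD\sqrt{t(n\log t-\log v)}$ |
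| compact | gradient descent | $LD\sqrt t+E^{(t)}$ |
| compact | generic chaining | $Lw(S)\sqrt t$ |
| compact | Corollary 2 | $LD\sqrt t+\min\{E^{(t)},\sqrt{nLDE^{(t)}},Lw(S)\sqrt t\}$ |

Table 1: Regret bounds in terms of $L$ and $D$. We do not exploit a range $M$ smaller than $LD$.

The new term is $\sqrt{nLDE^{(t)}}$. For example, take the unit ball, defects $L/n$ and $t\ge n^3$. The earlier bounds in Table 1 are all at least of order $L\sqrt{nt}$, whereas ours is $O(L\sqrt t)$.

Section 2 proves a general bound in terms of an arbitrary prior on $S$. Section 3 removes the need to know the horizon and the defects, and treats weakly convex losses. Section 4 gives matching lower bounds, first on the ball and then on general sets, for every defect level $\varepsilon\ge Ld_S$. For unrestricted Lipschitz losses, our formula reduces to a truncated majorizing measure integral of the kind used by Block et al. [2021]. Our contribution is its dependence on the defect.

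Several tools are borrowed. The algorithm is dual averaging [Nesterov, 2009] with entropies on a tree [Martin et al., 2022]. It uses one learning rate per coordinate [Bubeck et al., 2017; Chen et al., 2021] and a second-order correction [Cesa-Bianchi et al., 2007]. The closest idea we know is due to Han et al. [2020], who exploit, inside a chaining argument, an expert that nearly dominates the others. Here the domination holds only after subtracting an affine function, and both parts of the loss must be learned together. The lower bound uses the greedy partitioning scheme of Talagrand [1996].

## 2 A regret bound on compact sets

By scaling, we take $L=1$ in all lemmas, algorithms and proofs. Let $K=\operatorname{conv}S$, and let $P(x)$ be a point of $S$ nearest to $x$. Write $B(s,r)=\{s'\in S:\|s'-s\|\le r\}$, and put $r_j=2^{-j}D$ for $j\in\mathbb Z$.

Fix a horizon $T$. For a prior distribution $\pi^{(0)}$ on $S$ and $\lambda\in(0,1]$, define
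$$H(s,r)=-\log\pi^{(0)}(B(s,r)),\qquad \varphi_\lambda(u)=\min\{u/\lambda,\ \sqrt{uT},\ T\}.$$
The function $\varphi_\lambda$ is concave, nondecreasing and zero at zero, so it is subadditive. Therefore, for all $b_j\in[0,\infty]$,
$$\sum_{j\ge0}r_j\,\varphi_\lambda(b_0+\dots+b_j)\le2\sum_{j\ge0}r_j\,\varphi_\lambda(b_j).\tag{1}$$

### 2.1 Splitting the loss

**Lemma 1.** Let $\ell$ be $1$-Lipschitz on $S$, and let $x\in K$. There is a $1$-Lipschitz affine function $a$ such that $h=\ell-a$ is $2$-Lipschitz, $\min_Sh=0$, and
$$e:=\big(\ell(P(x))-a(x)\big)_+\le\min\{D,\ \varepsilon(\ell)+d_S\}.$$

*Proof.* Let $a$ support $\check\ell$ at $x$. Then $a$ is $1$-Lipschitz and $h\ge0$. The function $a+\min_Sh$ is also a convex $1$-Lipschitz minorant of $\ell$, so maximality of $\check\ell$ forces $\min_Sh=0$. Since $a(x)=\check\ell(x)\ge\min_S\ell$, we have $e\le D$. Finally,
$$\ell(P(x))\le\check\ell(P(x))+\varepsilon(\ell)\le\check\ell(x)+d_S+\varepsilon(\ell).\qquad\square$$

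**Corollary 1 (Gradient descent).** There is an algorithm with $R^{(t)}\le LD\sqrt T+E^{(t)}$ for all $t\le T$.

*Proof.* Maintain $x^{(t)}\in K$ and play $P(x^{(t)})$. Obtain $a^{(t)}$ and $e^{(t)}$ from Lemma 1 at $x^{(t)}$, and take a projected gradient step on $a^{(t)}$ with step size $D/\sqrt T$. The regret against $s$ in this round is at most $a^{(t)}(x^{(t)})-a^{(t)}(s)+e^{(t)}$. The affine terms sum to at most $D\sqrt T$ [Zinkevich, 2003]. $\square$

The algorithm below keeps the option of playing $P(x)$ and paying $e$ above the affine part. It can also play points of a net, paying $h$ above the affine part. A quadratic regularizer on the barycenter handles the affine part for both options.

### 2.2 Dual averaging on a tree

**Definition 1 (Weighted tree).** A weighted tree is a finite rooted tree, with at least two nodes, whose nodes $v$ carry nonempty sets $S_v$. The root carries $S$, and each leaf carries a single point $s_v$. Each non-root node $v$, with parent $v^-$, has a weight $\mu_v$ and a range $\Delta_v>0$ such that
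$$S_v\subseteq S_{v^-},\qquad 2\operatorname{diam}S_{v^-}\le\Delta_v\le8D,\qquad \mu_v\ge e^{-T},\qquad \sum_v\mu_v\le\tfrac12.$$

Let $\mathcal V$ consist of the non-root nodes and one extra symbol $*$, with $\mu_*=1/2$ and $\Delta_*=D$. For a leaf $v$, let $[v]$ be the set of non-root nodes on the path to $v$, including $v$. Put $[*]=\{*\}$. For $v\in\mathcal V$, set
$$u_v=-\log\mu_v,\qquad \lambda_v=\tfrac12\max\big\{\lambda,\sqrt{u_v/T}\big\}\le\tfrac12,\qquad \eta_v=\lambda_v/\Delta_v.$$

Let $\mathcal Y\subset\mathbb R^n\times\mathbb R^{\mathcal V}$ be the convex hull of the following *generators*: the points $(s_v,\mathbf 1_{[v]})$ for leaves $v$, and the points $(x,\mathbf 1_{[*]})$ for $x\in K$. This set is compact. Because $K$ is convex, every $y=(z,q)\in\mathcal Y$ can be written as
$$y=p_*\,(x,\mathbf 1_{[*]})+\sum_{v\text{ leaf}}p_v\,(s_v,\mathbf 1_{[v]})\tag{2}$$
with a probability vector $p$ and a single point $x\in K$. Fix $s_0\in S$, put $\eta=D/\sqrt T$, and define the nonnegative regularizer
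$$\psi(z,q)=\frac{\|z-s_0\|^2}{2\eta}+\sum_{v\in\mathcal V}\frac1{\eta_v}\Big(q_v\log\frac{q_v}{\mu_v}-q_v+\mu_v\Big).$$

**Algorithm 1** Dual averaging on a weighted tree, with parameter $\lambda$.

For $t=1,\dots,T$:

1. Let $y^{(t)}=(z^{(t)},q^{(t)})$ minimize $\psi+\sum_{\tau<t}g^{(\tau)}$ over $\mathcal Y$, and write it in the form (2).
2. Play $P(x)$ with probability $p_*$, and $s_v$ with probability $p_v$.
3. Observe $\ell^{(t)}$, and obtain $a^{(t)},h^{(t)},e^{(t)}$ from Lemma 1 at $x$.
4. Set $\delta_*^{(t)}=e^{(t)}$. For each non-root node, set $\delta_v^{(t)}=\inf_{S_v}h^{(t)}-\inf_{S_{v^-}}h^{(t)}$.
5. Set $g^{(t)}(z,q)=a^{(t)}(z)+\sum_{v\in\mathcal V}(1+\lambda_v)\delta_v^{(t)}q_v$.

**Lemma 2 (Regret against a leaf).** For every $t\le T$ and every leaf $v$, Algorithm 1 satisfies
$$R^{(t)}(s_v)\le\lambda E^{(t)}+24D\sqrt T+3\sum_{v'\in[v]}\Delta_{v'}\varphi_\lambda(u_{v'}).$$

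*Proof.* By Lemma 1, $0\le\delta_v^{(t)}\le\Delta_v$ for all $v\in\mathcal V$, and the increments along the path to a leaf $v$ sum to $h^{(t)}(s_v)$. Since $a^{(t)}$ is affine, (2) gives
$$\mathbb E_{\pi^{(t)}}[\ell^{(t)}]\le a^{(t)}(z^{(t)})+\sum_{v\in\mathcal V}q_v^{(t)}\delta_v^{(t)}.\tag{3}$$

Let $\Phi_t=\min_{\mathcal Y}\big(\psi+\sum_{\tau\le t}g^{(\tau)}\big)$. Every coordinate of $q^{(t)}$ is positive, because the entropy has slope $-\infty$ at zero and $\mathcal Y$ contains a point with all $q_v>0$. First-order optimality therefore gives
$$\psi(y)+\sum_{\tau<t}g^{(\tau)}(y)\ge\Phi_{t-1}+D_\psi(y,y^{(t)})\qquad(y\in\mathcal Y),$$
where $D_\psi$ is the Bregman divergence. Add $g^{(t)}(y)$, and minimize the right side over all $z\in\mathbb R^n$ and $q\ge0$. This yields
$$\Phi_t-\Phi_{t-1}\ge a^{(t)}(z^{(t)})-\frac\eta2+\sum_{v\in\mathcal V}\frac{q_v^{(t)}}{\eta_v}\Big(1-\exp\big(-(1+\lambda_v)\eta_v\delta_v^{(t)}\big)\Big).$$
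For $0\le\xi\le\lambda_v\le1/2$, we have $-\log(1-\xi)\le\xi+\xi^2\le(1+\lambda_v)\xi$. Taking $\xi=\eta_v\delta_v^{(t)}$ shows that each summand is at least $q_v^{(t)}\delta_v^{(t)}$. By (3) and $\Phi_0\ge0$, the cumulative expected loss $\Lambda$ of the first $t$ rounds satisfies $\Lambda\le\Phi_t+\eta T/2$.

We bound $\Phi_t$ by evaluating at a generator $(x,\mathbf 1_{[v]})$. There,
$$\psi\le\frac{D^2}{2\eta}+\sum_{v'\in\mathcal V}\frac{\mu_{v'}}{\eta_{v'}}+\sum_{v'\in[v]}\frac{\Delta_{v'}u_{v'}}{\lambda_{v'}}.$$
Since $u_{v'}\ge\log2$ and the weights sum to at most one, the middle sum is at most $16D\sqrt{T/\log2}\le20D\sqrt T$. Also, for each $v'\in\mathcal V$,
$$\lambda_{v'}\sum_{\tau\le t}\delta_{v'}^{(\tau)}+\frac{\Delta_{v'}u_{v'}}{\lambda_{v'}}\le\lambda\sum_{\tau\le t}\delta_{v'}^{(\tau)}+3\Delta_{v'}\varphi_\lambda(u_{v'}).$$
Indeed, if $\lambda\ge\sqrt{u_{v'}/T}$, then $\lambda_{v'}=\lambda/2$ and $\varphi_\lambda(u_{v'})=u_{v'}/\lambda$. Otherwise $\varphi_\lambda(u_{v'})=\sqrt{u_{v'}T}$, and the left side is at most $\frac52\Delta_{v'}\sqrt{u_{v'}T}$. Consequently, every generator satisfies
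$$\Lambda\le21D\sqrt T+\sum_{\tau\le t}a^{(\tau)}(x)+\sum_{v'\in[v]}\Big((1+\lambda)\sum_{\tau\le t}\delta_{v'}^{(\tau)}+3\Delta_{v'}\varphi_\lambda(u_{v'})\Big).\tag{4}$$

Now fix a leaf $v$ and let $Q=\sum_{\tau\le t}h^{(\tau)}(s_v)$. The point $s_v$ occurs in two generators, $(s_v,\mathbf 1_{[v]})$ and $(s_v,\mathbf 1_{[*]})$. Applying (4) to each gives
$$R^{(t)}(s_v)\le21D\sqrt T+\lambda Q+3\sum_{v'\in[v]}\Delta_{v'}\varphi_\lambda(u_{v'}),$$
$$R^{(t)}(s_v)\le24D\sqrt T+(1+\lambda)E^{(t)}-Q.$$
Use the first inequality if $Q\le E^{(t)}$, and the second otherwise. $\square$

### 2.3 From a prior to a tree

**Theorem 1 (Regret for Lipschitz losses).** Let $S\subset\mathbb R^n$ be compact. For every prior $\pi^{(0)}$, horizon $T$ and $\lambda\in(0,1]$, there is an algorithm such that, for all $L$-Lipschitz losses, all $t\le T$ and all $s\in S$,
$$R^{(t)}(s)\le\lambda E^{(t)}+CL\Big(D\sqrt T+\int_0^D\varphi_\lambda(H(s,r))\,dr\Big).$$

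*Proof.* Each round contributes at most $D$, so we may assume $T\ge3$.

For each $j\ge1$, partition $S$ as follows. Among the points not yet assigned, choose $o$ such that $\pi^{(0)}(B(o,r_j))$ is at least half of its supremum over those points. Form a cell from the unassigned points of $B(o,2r_j)$, give it mass $\pi^{(0)}(B(o,r_j))$, and repeat. The centers are more than $2r_j$ apart. Thus the process ends, and the masses sum to at most one. The cell containing $s$ has diameter at most $4r_j$ and mass at least $\frac12e^{-H(s,r_j)}$.

The nodes of depth $j$ are the nonempty intersections of one cell from each of the first $j$ partitions. The weight of such a node is $2^{-j-3}$ times the product of the masses of these cells. The root is $S$, with weight $1/8$. All these weights sum to at most $1/4$.

Keep the nodes of weight at least $e^{-T}$, which form a finite subtree containing the root. To each kept node attach a leaf, carrying one of its points and the same weight. Give range $8r_j$ to the children of a node of depth $j$. The result is a weighted tree, on which we run Algorithm 1.

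Fix $s$, and let $e^{-u_j}$ be the weight of the depth-$j$ node containing $s$, whether or not it was kept. Then
$$u_j\le\sum_{i=0}^j\big(H(s,r_i)+3\big).$$
Let $J$ be the last depth at which this node was kept, and let $v$ be the attached leaf. Since $u_{J+1}>T$,
$$R^{(t)}(s)-R^{(t)}(s_v)\le4r_JT=4r_J\varphi_\lambda(u_{J+1}).$$
Lemma 2, followed by (1) and $\varphi_\lambda(3)\le\sqrt{3T}$, now gives
$$R^{(t)}(s)-\lambda E^{(t)}\le CD\sqrt T+C\sum_{j\ge0}r_j\varphi_\lambda(u_j)\le CD\sqrt T+C\sum_{j\ge0}r_j\varphi_\lambda(H(s,r_j)).$$
As $H(s,\cdot)$ is nonincreasing, the $j$th term of the last sum is at most $2\int_{r_{j+1}}^{r_j}\varphi_\lambda(H(s,r))\,dr$. $\square$

## 3 Dependence on the dimension

Consider the majorizing measure functionals
$$\gamma_1=\inf_{\pi^{(0)}}\sup_{s\in S}\int_0^DH(s,r)\,dr,\qquad \gamma_2=\inf_{\pi^{(0)}}\sup_{s\in S}\int_0^D\sqrt{H(s,r)}\,dr.$$
Both are at least $cD$, since one of two disjoint balls of radius $D/3$ has mass at most $1/2$. The majorizing measure theorem [Talagrand, 1987] states that $\gamma_2\le Cw(S)$.

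We also have $\gamma_1\le CnD$. Indeed, comparing volumes shows that $S$ has an $r_j$-net with at most $(1+2^{j+1})^n$ points. Mix the uniform distributions on these nets with weights $2^{-j}$, for $j\ge1$. Then $H(s,r_j)\le Cnj$, and the integral is at most $\sum_{j\ge1}Cnjr_j\le CnD$.

### 3.1 Doubling trick

**Corollary 2 (Unknown horizon and defects).** For every compact $S\subset\mathbb R^n$, there is an algorithm depending only on $S$ and $L$ such that, for all $L$-Lipschitz losses and all $t\ge1$,
$$R^{(t)}\le C\Big(LD\sqrt t+\min\big\{E^{(t)},\ \sqrt{L\gamma_1E^{(t)}},\ L\gamma_2\sqrt t\big\}\Big).$$
In particular, the bound holds with $nD$ in place of $\gamma_1$ and $w(S)$ in place of $\gamma_2$.

*Proof.* Let $\theta(E)=\min\{E,\sqrt{\gamma_1E}\}$, and define $E_k$ by $\theta(E_k)=2^kD$. We restart in epochs $k=0,1,\dots$. Epoch $k$ ends after $4^k$ rounds, or as soon as its own contribution to $E^{(t)}$ exceeds $E_k$.

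In epoch $k$ we use the horizon $4^k$. If $E_k\le\gamma_1$, we run the algorithm of Corollary 1. Otherwise we use Theorem 1, with $\lambda=\sqrt{\gamma_1/E_k}$ and a prior attaining $\gamma_1$ within a factor of two. The last round of an epoch costs at most $D$. Thus, in both cases, the regret on any initial part of the epoch is at most $C2^kD$.

If round $t$ lies in epoch $k\ge1$, then the previous epoch has ended, so $t\ge4^{k-1}$ or $\theta(E^{(t)})\ge2^{k-1}D$. Summing over epochs gives $R^{(t)}\le C\big(D\sqrt t+\theta(E^{(t)})\big)$.

A second algorithm uses epochs of length $4^k$, the parameter $\lambda=4^{-k}$, and a prior attaining $\gamma_2$ within a factor of two. By Theorem 1, its regret is at most $C\gamma_2\sqrt t$.

In each round, the expected losses of the two algorithms differ by at most $D$. Hedge on two experts, with learning rates $1/(D\sqrt t)$, tracks the better one within $D\sqrt t$ [Krichene, 2014, Lemma 1]. $\square$

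### 3.2 On weakly convex losses

A loss on a convex set is *$\rho$-weakly convex* if $\ell+\frac\rho2\|\cdot\|^2$ is convex.

**Corollary 3.** Let $S$ be compact and convex. Every $L$-Lipschitz, $\rho$-weakly convex loss has $\varepsilon(\ell)\le\rho D^2/2$. For such losses, the algorithm of Corollary 2, which does not know $\rho$, satisfies
$$R^{(t)}\le CLD\sqrt{t\,(1+n\rho D/L)}.$$

*Proof.* At a relative interior point $x$, there is a vector $\zeta$ parallel to the affine hull of $S$ such that
$$\ell(s)\ge\ell(x)+\langle\zeta,s-x\rangle-\tfrac\rho2\|s-x\|^2\qquad(s\in S).$$
Letting $s$ approach $x$ along the direction $\zeta$ shows that $\|\zeta\|\le1$. Hence $\check\ell(x)\ge\ell(x)-\rho D^2/2$, and this extends to all of $S$ by continuity. Apply Corollary 2 with $d_S=0$. $\square$

## 4 Lower bounds

Call a loss *admissible* if it is $L$-Lipschitz and has defect at most $\varepsilon$. Let $V=V(S,T,\varepsilon)$ be the infimum, over algorithms, of the worst regret $R^{(T)}$ on admissible sequences.

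A finitely valued random sequence of admissible losses is *fair* if, given the past, each loss has nonnegative conditional mean at every point of $S$. For nonempty $A\subseteq S$, define
$$G_\tau(A)=\sup_{\text{fair sequences}}\mathbb E\sup_{s\in A}\sum_{t=1}^\tau-\ell^{(t)}(s).$$
Every algorithm has nonnegative expected loss on a fair sequence, so $G_T(A)\le V$. Linear losses along a diameter of $S$, with independent random signs, give
$$V\ge cLD\sqrt T.\tag{5}$$

We use a biased version of the block construction of Ben-David et al. [2009].

**Lemma 3.** Let $0<p\le1/2$, and let $\beta_1,\dots,\beta_\tau$ be independent Bernoulli variables with mean $p$. Divide the rounds into $k\ge1$ blocks, possibly empty, whose lengths differ by at most one. Let $Y_\alpha$ be the sum of $p-\beta_t$ over block $\alpha$. Then
$$\mathbb E\sum_{\alpha=1}^k(Y_\alpha)_+\ge\tfrac1{16}\min\big\{p\tau,\sqrt{p\tau k}\big\}.$$

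*Proof.* A block of length $N\ge1$ has variance $\nu=Np(1-p)\ge Np/2$ and fourth moment at most $3\nu^2+\nu$. By Hölder's inequality,
$$\mathbb E(Y_\alpha)_+=\tfrac12\mathbb E|Y_\alpha|\ge\frac{\nu}{2\sqrt{3\nu+1}}\ge\tfrac18\min\{Np,\sqrt{Np}\}.$$
There are $k'=\min\{k,\tau\}$ nonempty blocks, each of length at least $\tau/(2k')$. Summing proves the claim with $k'$ in place of $k$. If $k'=\tau$, both minima equal $p\tau$. $\square$

Below, $\alpha(t)$ is the block containing round $t$, and $I\in\{0,1\}^k$ is defined by $I_\alpha=\mathbf 1\{Y_\alpha>0\}$.

### 4.1 On the ball

**Theorem 2.** Let $S$ be the unit ball of $\mathbb R^n$. For all $n,T\ge1$ and $0\le\varepsilon\le L$,
$$V\asymp L\sqrt T+\min\big\{\varepsilon T,\sqrt{nL\varepsilon T}\big\}.$$
The same formula, with $\rho$ in place of $\varepsilon$, gives the minimax regret for $L$-Lipschitz, $\rho$-weakly convex losses when $0\le\rho\le L$.

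*Proof.* The upper bounds follow from Corollary 2 and the defect bound in Corollary 3. By that defect bound, it suffices to prove the lower bound for weakly convex losses and then take $\rho=\varepsilon/2$. The linear losses used for (5) supply the first term, so assume $\rho>0$.

Take a maximal family of unit vectors with pairwise inner products at most $1/2$. The caps $\{s:\langle e,s\rangle>1/2\}$ around them cover the sphere, and each has normalized measure at most $\exp(-n/8)$. The family thus has at least $\max\{2,\exp(n/8)\}$ members. Select members $e_i$ indexed by $i\in\{0,1\}^k$, with $k\ge cn$, and put
$$F_\alpha(s)=\sum_{i:\,i_\alpha=1}\big(\langle e_i,s\rangle-\tfrac78\big)_+^2 .$$
Since $\|e_i+e_{i'}\|\le\sqrt3<7/4$ for $i\ne i'$, at most one term is nonzero at any point of the ball. On the ball, therefore, $F_\alpha$ is convex and $\frac14$-Lipschitz, and $\|s\|^2-F_\alpha(s)$ is convex. Moreover, $F_\alpha(e_i)=i_\alpha/64$.

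With $p=\rho/2$, the losses $(\beta_t-p)F_{\alpha(t)}$ are independent, centered, $1$-Lipschitz and $\rho$-weakly convex. Their total at $e_I$ is $-\frac1{64}\sum_\alpha(Y_\alpha)_+$. Lemma 3 completes the proof. $\square$

On the ball, then, the minimax regret is $O(L\sqrt T)$ uniformly in $T$ exactly when $\varepsilon=O(L/n)$.

### 4.2 On general compact sets

A general set requires losses at many scales. At scales above $\varepsilon$, we use rare convex spikes, one scale after another. At scales below $\varepsilon$, we use random signs at all scales simultaneously. Assume $\varepsilon>0$ in the next two lemmas.

**Definition 2 (Cluster).** An $r$-cluster consists of points $s_1,\dots,s_m\in S$ at mutual distances greater than $r$, all within distance $2r$ of some $o\in\mathbb R^n$. Its pieces are $A_i=B(s_i,r/32)$, and we write $A=\bigcup_iA_i$.

**Lemma 4 (Large scales).** For an $r$-cluster with $r\ge32\varepsilon$, and all integers $\tau,\tau'\ge0$,
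$$G_{\tau+\tau'}(A)\ge c_1\min\big\{\varepsilon\tau,\sqrt{\varepsilon r\tau\log m}\big\}+\min_iG_{\tau'}(A_i).$$

*Proof.* If $m=1$ or $\tau=0$, this is monotonicity in the set. Otherwise, sort the numbers $\|s_i-o\|^2\in[0,4r^2]$ into sixteen intervals of length $r^2/4$, and keep the points of a fullest interval. If this leaves only one point, keep any two points instead and move $o$ to their midpoint.

After discarding further points, we have points indexed by $i\in\{0,1\}^k$, where
$$k\ge\max\{1,\log_2m-5\}\ge\tfrac16\log_2m.$$
They lie within $2r$ of $o$, and their squared distances to $o$ differ by at most $r^2/4$. Hence, for $i\ne i'$,
$$\langle s_i-o,s_i-s_{i'}\rangle=\tfrac12\big(\|s_i-s_{i'}\|^2+\|s_i-o\|^2-\|s_{i'}-o\|^2\big)\ge\tfrac38r^2.$$
Let $b=r/32$, and define the $\frac12$-Lipschitz affine functions
$$f_i(x)=\frac{\langle s_i-o,x-s_i\rangle+3r^2/16}{4r}.$$
We have $f_i(s_i)=3b/2$ and $f_i(s_{i'})\le-3b/2$. Thus $b\le f_i\le2b$ on $A_i$, and $f_i<0$ on the other retained pieces. The function
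$$F_\alpha=\max\big\{0,\max_{i:\,i_\alpha=1}f_i\big\}$$
is convex and $\frac12$-Lipschitz, and equals $i_\alpha f_i$ on each retained $A_i$.

Set $p=\varepsilon/(2b)\le1/2$. In the first $\tau$ rounds, use
$$\ell^{(t)}=\beta_tF_{\alpha(t)}-\min\{pF_{\alpha(t)},\varepsilon\}.$$
This loss is $1$-Lipschitz and lies between the convex functions $\beta_tF_{\alpha(t)}-\varepsilon$ and $\beta_tF_{\alpha(t)}$, so it is admissible. Its conditional mean is nonnegative everywhere.

On a retained piece $A_i$, we have $pF_\alpha\le\varepsilon$, so $\ell^{(t)}=(\beta_t-p)\,i_{\alpha(t)}f_i$. Consequently, every $s\in A_I$ satisfies
$$-\sum_{t\le\tau}\ell^{(t)}(s)=f_I(s)\sum_\alpha(Y_\alpha)_+\ge b\sum_\alpha(Y_\alpha)_+.$$
By Lemma 3, the right side has mean at least $c_1\min\{\varepsilon\tau,\sqrt{\varepsilon r\tau\log m}\}$. Continue, using fresh randomness, with a fair sequence arbitrarily close to optimal for $G_{\tau'}(A_I)$. The concatenation is fair, which proves the claim. $\square$

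For the small scales, let $\sigma_t$ be independent uniform signs. For nonempty $A\subseteq S$, define
$$W(A)=\sup_{f_1,\dots,f_T}\mathbb E\sup_{s\in A}\sum_{t=1}^T\sigma_tf_t(s),$$
where the $f_t$ are deterministic $1$-Lipschitz functions on $\mathbb R^n$. This quantity is monotone in $A$ and lies in $[0,TD]$.

Clip each $f_t$ to $[\inf_Af_t,\sup_Af_t]$ and divide it by $\max\{1,\operatorname{diam}(A)/\varepsilon\}$. Its oscillation is then at most $\varepsilon$, so multiplying by $-\sigma_t$ gives a fair sequence. Therefore
$$W(A)\le V\max\{1,\operatorname{diam}(A)/\varepsilon\}.\tag{6}$$

**Lemma 5 (Small scales).** Every $r$-cluster satisfies
$$W(A)\ge c_2\,r\min\big\{T,\sqrt{T\log m}\big\}+\min_iW(A_i).$$

*Proof.* Assume $m\ge2$, and retain pieces indexed by $\{0,1\}^k$, where $k=\lfloor\log_2m\rfloor$. For each piece, take functions $f_t^i$ arbitrarily close to optimal for $W(A_i)$. Subtracting constants does not change the expectation, so we may assume $f_t^i(s_i)=0$.

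Given further independent signs $\sigma_t'$, define
$$f_t=\sigma_t'f_t^i+\tfrac r2\,i_{\alpha(t)}\qquad\text{on }A_i.$$
Values on different pieces differ by at most $r/2+r/16$, while the pieces are at least $r-r/16$ apart. Thus $f_t$ is $1$-Lipschitz, and it has a $1$-Lipschitz extension to $\mathbb R^n$.

Write $\sigma_t=1-2\beta_t$, with $p=1/2$. On $A_I$,
$$\sum_t\sigma_tf_t=r\sum_\alpha(Y_\alpha)_++\sum_t\sigma_t\sigma_t'f_t^I.$$
The products $\sigma_t\sigma_t'$ are independent uniform signs, and are independent of $I$. Take the supremum over $A_I$, average over both sign sequences, and apply Lemma 3. $\square$

We can now show that the bounds of Section 2 are optimal. Define
$$\Gamma_\lambda(S,T)=\inf_{\pi^{(0)}}\sup_{s\in S}\int_0^D\min\Big\{\frac{H(s,r)}\lambda,\ \sqrt{TH(s,r)},\ T\Big\}\,dr.$$

**Theorem 3 (Minimax regret).** For every compact $S\subset\mathbb R^n$, every $T\ge1$ and every $\varepsilon\ge Ld_S$,
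$$V(S,T,\varepsilon)\asymp LD\sqrt T+\min\Big\{\varepsilon T,\ \inf_{0<\lambda\le1}\big(\lambda\varepsilon T+L\,\Gamma_\lambda(S,T)\big)\Big\}.$$
In particular, this holds for all $\varepsilon\ge0$ when $S$ is convex. The lower bound holds for all $\varepsilon\ge0$ on every compact $S$.

*Proof.* If $\varepsilon\ge d_S$, then $E^{(T)}\le2\varepsilon T$. The upper bound follows from Corollary 1 and Theorem 1.

For the lower bound, (5) suffices when $V\ge c_1\varepsilon T/2$. Otherwise, set
$$\lambda=\frac{2V}{c_1\varepsilon T}\in(0,1).$$
Then $\lambda\varepsilon T\le CV$, and it remains to prove that $\Gamma_\lambda(S,T)\le CV$.

*A functional for the large scales.* Let $U(A)$ be the largest integer $N\in[0,T]$ such that $G_\tau(A)\ge c_1\lambda\varepsilon\tau$ for all $\tau\le N$. This is monotone in $A$. Since $G_T(A)\le V<c_1\lambda\varepsilon T$, we always have $U(A)<T$.

Consider an $r$-cluster with $r\ge32\varepsilon$, and put $N_0=\lfloor r\log m/(\varepsilon\lambda^2)\rfloor$. For $\tau\le N_0$, the first term in Lemma 4 is at least $c_1\lambda\varepsilon\tau$. Hence $U(A)\ge\min\{T,N_0+\min_iU(A_i)\}$. The cap $T$ is not reached, and the number inside the floor is either zero or at least one. It follows that
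$$U(A)\ge\frac{r\log m}{2\varepsilon\lambda^2}+\min_iU(A_i).\tag{7}$$

*Partitioning.* Call $j\ge0$ *large* if $r_{j+6}\ge\varepsilon$, and *small* otherwise. We construct nested finite partitions in which each cell of level $j$ lies within distance $r_j$ of a center in $S$. Level zero consists of $S$, with any center.

To split a cell of level $j$, choose $s_1,s_2,\dots$ successively among its unassigned points. For large $j$, choose $s_i$ to maximize the integer $U(B(s_i,r_{j+6}))$. For small $j$, choose it so that $W(B(s_i,r_{j+6}))$ is within $r_j$ of the supremum. The $i$th child consists of the unassigned points of the cell within distance $r_{j+1}$ of $s_i$, and has center $s_i$. Compactness ensures that the process ends.

Fix $s\in S$, and let $m_j$ be the index of the child containing $s$ when its level-$j$ cell is split. The points $s_1,\dots,s_{m_j}$ form an $r_{j+1}$-cluster. Its pieces have radius $r_{j+6}$ and lie in $B(s,r_{j-2})$. Moreover, $s$ was a candidate when each of these points was chosen. For large $j$, (7) therefore gives
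$$\frac{r_{j+1}\log m_j}{2\varepsilon\lambda^2}\le U(B(s,r_{j-2}))-U(B(s,r_{j+6})).$$
For small $j$, Lemma 5 gives
$$c_2\,r_{j+1}\min\big\{T,\sqrt{T\log m_j}\big\}\le W(B(s,r_{j-2}))-W(B(s,r_{j+6}))+r_j.$$

Both differences telescope within each residue class modulo eight. The right sides for large $j$ sum to at most $8T$. For small $j$, the ball $B(s,r_{j-2})$ has diameter less than $512\varepsilon$. By (6), the right sides for small $j$ thus sum to at most $8\cdot512\,V+2D$.

Use $\varphi_\lambda(u)\le u/\lambda$ for large $j$, and $\varphi_\lambda(u)\le\min\{T,\sqrt{Tu}\}$ for small $j$. Together with (5), this gives
$$\sum_{j\ge0}r_j\varphi_\lambda(\log m_j)\le32\lambda\varepsilon T+C(V+D)\le CV.\tag{8}$$

*The prior.* For each cell of level $j\ge1$, reached through child indices $m_0,\dots,m_{j-1}$, place mass $\prod_{i<j}(4m_i^2)^{-1}$ at its center. Since $\sum_{m\ge1}(4m^2)^{-1}<1/2$, level $j$ receives mass at most $2^{-j}$. Normalizing to a probability distribution $\pi^{(0)}$ can only increase these masses. Thus
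$$H(s,r_{j+1})\le\sum_{i=0}^j(2\log m_i+2).$$
By (1), subadditivity, (8) and (5),
$$\int_0^D\varphi_\lambda(H(s,r))\,dr\le\sum_{j\ge0}r_{j+1}\varphi_\lambda(H(s,r_{j+1}))\le2\sum_{j\ge0}r_j\varphi_\lambda(\log m_j)+2D\sqrt{2T}\le CV.$$
This holds for every $s$, so $\Gamma_\lambda(S,T)\le CV$. $\square$

## 5 Conclusion

For Lipschitz losses on any compact subset of $\mathbb R^n$, one can guarantee regret $O(LD\sqrt t+\sqrt{nLDE^{(t)}})$ without knowing the horizon or the defects. This bound needs neither the logarithm nor the fatness assumption of Krichene [2014], and it reduces to the dimension-free bound of Zinkevich [2003] in the convex case. Theorem 3 gives the optimal rate on each set whenever the permitted defect is at least $Ld_S$.

That restriction cannot simply be removed. Take $L=1$ and $\rho=1/2$ in the proof of Theorem 2, and restrict the losses to the unit sphere. There each loss agrees with $\ell+\frac14(\|s\|^2-1)$, which is convex and $1$-Lipschitz on the ball and has such an extension to $\mathbb R^n$. These losses have zero defect on the sphere, yet they force regret $c\min\{T,\sqrt{nT}\}$. We leave open the minimax regret on general non-convex sets when $\varepsilon<Ld_S$.

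Finally, unlike Hedge, Algorithm 1 builds partitions of $S$, and their size can be exponential in $n$. We do not know whether the same guarantee can be obtained with polynomially many calls to a sampling or optimization oracle.
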